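# Exponentially tilted likelihood inference when misspecification grows with the number of moments

Claude

*Autonomous unpublished manuscript*

**Abstract**: When each of $r$ weakly dependent moment conditions is violated by a fixed amount, the exponentially tilted (ET) likelihood ceases to exist once $r$ exceeds a multiple of $\log n$. This paper determines when its pseudo-true value can still be estimated. If tilting causes no phase transition, consistent estimation is possible if and only if $r=n^{o(1)}$, and we find the exact exponent of the minimax risk. If the interactions among moments are also sparse, in an unknown pattern, a signed combination of low-dimensional ET likelihoods is consistent and selects variables correctly whenever $\log r=o(n)$. It is adaptively minimax when the violations or the interactions are below a constant level. In that case a known pattern gives root-$n$ normality for $\log r=o(\sqrt n)$. No moment is required to be valid.

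## 1 Introduction

Exponential tilting (Kitamura and Stutzer, 1997; Imbens, Spady and Johnson, 1998) fits a moment model $E\{g(X;\theta)\}=0$ by reweighting the sample as little as possible in Kullback–Leibler divergence. It has two attractions under misspecification: (i) its pseudo-true value $\theta^*$ is the parameter of the nearest distribution satisfying the model, and (ii) in fixed dimension the estimator remains root-$n$ normal about $\theta^*$ (Schennach, 2007; Lee, 2016). The same projection underlies entropy balancing (Hainmueller, 2012).

Most of the theory for a growing number $r$ of moments assumes a correct model. Leng and Tang (2012) and Chang, Chen and Chen (2015) allowed polynomial growth, while Shi (2016) and Chang, Tang and Wu (2018) allowed $r\gg n$. Caner, Han and Lee (2018) admitted invalid moments alongside valid ones that identify the parameter. Tang, Yan and Zhao (2016) proposed penalized ET to obtain robustness in growing dimension. Their misspecification theorem assumes that the norm of the Lagrange multiplier is of smaller order than the tuning parameter, and they leave open what happens as the pseudo-true value changes with $r$.

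Specification errors, however, accumulate. If every moment is slightly wrong, the Kullback–Leibler distance $D$ to the model is typically of order $r$. This is so in the misspecified simulation design of Tang, Yan and Zhao once its zero pattern is imposed. Reweighting then needs about $e^D$ observations (Chatterjee and Diaconis, 2018), and the projected distribution lives where no data are seen. D'Amour et al. (2021) describe the same loss of overlap in causal inference. We know of no estimator of $\theta^*$ with a nonparametric guarantee in this regime.

For $D$ of order $r$, we show that:

(i) the ET likelihood is undefined for $r\ge C\log n$, even with independent moments;

(ii) if tilting causes no phase transition, $\theta^*$ is consistently estimable exactly when $r=n^{o(1)}$, and the minimax exponent is given by a Green's function;

(iii) under $\ell_q$-sparse interactions, a new likelihood converges at a power of $(\log r)/n$, and attains the minimax rate $\{(\log r)/n\}^{(1-q)/2}$ when the violations or interactions are below a constant level;

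(iv) in the latter case, a known interaction pattern yields root-$n$ inference with exponentially many moments and parameters.

Thus in (iii) and (iv) the required sample size falls from exponential in $r$ to a power of $\log r$.

Several of our tools are borrowed. Zero-freeness as a form of weak dependence is related to the complete analyticity of Dobrushin and Shlosman (1987). Truncating the Taylor series of a zero-free log partition function is the method of Barvinok (2016) and Patel and Regts (2017); Allton et al. (2002) used such expansions for reweighting in lattice physics. Linked-cluster sums are standard in physics (Rigol, Bryant and Singh, 2006). The closest precursor of our estimator is the thresholded cluster expansion of Cocco and Monasson (2011) for fitting Ising models. Conformal resummation is treated by Costin and Dunne (2022), and Polyanskiy, Suresh and Wu (2017) used complex analysis for a related minimax problem. The $\ell_q$ thresholding calculation follows Bickel and Levina (2008); see Cai and Zhou (2012) for its optimality in covariance estimation.

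Section 2 introduces the estimator and states the results. Section 3 verifies the assumptions in examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methods

### 2.1 Exponentially tilted likelihood

Let $X_1,\ldots,X_n$ be independent copies of $X\sim P$. Let $g=(g_1,\ldots,g_r)^\top$ and $\theta\in\Theta=[-1,1]^p$. The law, the model and both dimensions may depend on $n$. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm. For $\eta=(\nu,\theta)$, put
$$Z(\eta)=E\exp\{\nu^\top g(X;\theta)\},\qquad K(\eta)=\log Z(\eta).\tag{2.1}$$
The pseudo-true value $\theta^*$ maximizes $\inf_\nu K(\nu,\theta)$. With $\nu^*$ the inner minimizer, set $\eta^*=(\nu^*,\theta^*)$, so that $D=-K(\eta^*)$. The ET estimator replaces the expectation in (2.1) by a sample mean.

Suppose that $\theta_l$ enters $N_l\ge1$ of the moments. Let $\nabla$ have components $\partial/\partial\nu_j$ and $N_l^{-1}\partial/\partial\theta_l$, and call $F=\nabla K$ the score.

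Fix $A\ge1$, $b>0$, and bounded open convex sets $\Omega\supset[-b,b]$ and $\Omega'\supset[-1,1]$ in $\mathbb C$, each symmetric about both axes. Put
$$\mathcal H=[-b,b]^r\times\Theta,\qquad \mathcal U=\Omega^r\times(\Omega')^p,\qquad R=\sup_{z\in\Omega}|z|,\qquad \|G\|_{\mathcal U}=\sup_{\mathcal U}|G|.$$
Constants $c,C$ never depend on $n$, $r$ or $p$.

**ASSUMPTION 1** (Moments). *Each $g_j(x;\cdot)$ depends on at most $A$ coordinates of $\theta$, is holomorphic on $(\Omega')^p$, and is real on $\Theta$. With $V_j=\sup_{(\Omega')^p}(|g_j|+\sum_l|\partial g_j/\partial\theta_l|)$ and $W_S=\exp(R\sum_{j\in S}V_j)$, we have $EW_S^3\le e^{A|S|}$ for all $S\subset\{1,\ldots,r\}$.*

**ASSUMPTION 2** (No phase transition). *$Z$ has no zero in $\mathcal U$. The branch of $K$ with $K(0,\theta)=0$ changes by at most $A$ in modulus when one coordinate of $\nu$ is set to zero.*

**ASSUMPTION 3** (Identification). *$\eta^*\in\mathcal H$, $F(\eta^*)=0$, and $\|\eta-\eta^*\|\le A\|F(\eta)\|$ for all $\eta\in\mathcal H$.*

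Assumption 1 allows unbounded moments and $p$ of the same order as $r$. Assumption 2 is a nonparametric weak dependence condition. By summing the cumulant series, it holds on a small disc $\Omega$ whenever
$$\sum_{j_2,\ldots,j_k}|\mathrm{cum}(g_j,g_{j_2},\ldots,g_{j_k})|\le k!\,C^k$$
for all $j$, $k$ and $\theta\in(\Omega')^p$.

Assumption 3 lets every multiplier stay away from zero. Taking $\eta=(0,\theta_0)$ gives $\|\theta^*-\theta_0\|\le A\|Eg(X;\theta_0)\|$. The pseudo-true value is therefore affected by the size of the violations and not by their number. The ET estimator does not share this robustness.

**THEOREM 1** (Breakdown of ET). *Let Assumptions 1 and 2 hold. Suppose that $r^{-1}\sum_j\{Eg_j(X;\theta)\}^2\ge\delta^2$ for all $\theta\in\Theta$ and a fixed $\delta>0$. There is $c>0$ such that, if $p\le cr$,*
$$\Pr\big[\,0\in\mathrm{conv}\{g(X_i;\theta):i\le n\}\text{ for some }\theta\in\Theta\,\big]\le ne^{-cr}.$$

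For $r\ge C\log n$, with high probability no probability weights satisfy the constraints. This rules out ET, empirical likelihood, and their versions with a penalty on $\theta$.

### 2.2 Linked-cluster exponentially tilted likelihood

Let $\nu_T$ be $\nu$ with the coordinates outside $T$ set to zero. For nonempty $S$, define
$$\Delta_SG(\nu,\theta)=\sum_{T\subset S}(-1)^{|S\setminus T|}G(\nu_T,\theta),\qquad \phi_S=\Delta_SK,\qquad a_S=\|\phi_S\|_{\mathcal U}.$$
Möbius inversion gives $K=\sum_S\phi_S$. We call $\phi_S$ the interaction of the moments in $S$. It vanishes if they split into two independent groups, and it can be estimated by tilting only $|S|$ moments.

Put $\epsilon=\{\log(nr)/n\}^{1/2}$, and suppose in Sections 2.2–2.4 that $\epsilon\to0$. Let $\Lambda$ be the constant of Lemma 2, which depends only on $A,\Omega,\Omega'$. Define
$$\hat Z_S(\eta)=\frac1n\sum_{i=1}^n\exp\{\nu_S^\top g(X_i;\theta)\}\,I\{W_S(X_i)\le1/\epsilon\}.$$
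Set $\hat\phi_S=\Delta_S\log\hat Z_S$ if $\Lambda^{|S|}\epsilon^3\le1$ and $\hat Z_S$ has no zero in $\mathcal U$. Otherwise set $\hat\phi_S=0$. The linked-cluster ET likelihood is
$$\hat K=\sum_{S\in\hat{\mathcal S}}\hat\phi_S,\qquad \hat{\mathcal S}=\{S:\|\hat\phi_S\|_{\mathcal U}>2\Lambda^{|S|}\epsilon\}.\tag{2.2}$$
It is a signed sum of trimmed ET criteria, each involving $O(\log n)$ moments.

For large violations the series must be resummed. Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$, and put
$$\rho=\chi(b)\in(0,1).$$
Thus $\log(1/\rho)$ is the Green's function of $\Omega$ at $(0,b)$, and $\rho=b/R$ if $\Omega$ is a disc. The curve $\eta_\zeta=(\chi^{-1}(\zeta)\nu/b,\ \theta)$ starts at $(0,\theta)$ and reaches $\eta$ at $\zeta=\rho$. For $L\le\infty$, define
$$\mathcal T_LG(\eta)=\sum_{k=0}^L\frac{\rho^k}{k!}\,\frac{d^k}{d\zeta^k}G(\eta_\zeta)\Big|_{\zeta=0}.\tag{2.3}$$
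In particular $\mathcal T_\infty G=G$. The estimator is
$$\hat\eta=(\hat\nu,\hat\theta)\in\arg\min_{\eta\in\mathcal H}\|\mathcal T_L\nabla\hat K(\eta)\|.\tag{2.4}$$

### 2.3 Estimation and selection consistency

**ASSUMPTION 4** (Sparse interactions). *For fixed $q\in[0,1)$ and $s,\tau>0$, and with $0^0=0$,*
$$\sum_{S\ni j,\ |S|=k}a_S^q\le s\tau^k\quad\text{for all }j\text{ and }k.$$

The locations of the large interactions are unknown, and no lower bound is placed on the nonzero ones.

**THEOREM 2** (Rate of convergence). *Let Assumptions 1–3 hold and fix $\bar\rho\in(\rho,1)$. With probability at least $1-1/n$,*
$$\|\hat\eta-\eta^*\|\le C\Big\{\bar\rho^{L}+\max_j\sum_{S\ni j,\ |S|\le L+1}\bar\rho^{|S|}\min(a_S,\Lambda^{|S|}\epsilon)\Big\}.\tag{2.5}$$
*Suppose also that Assumption 4 holds, and put $\lambda=\tau\Lambda^{1-q}$. On the same event:*

*(i) if $\rho\lambda<1$ and $L=\infty$, then $\|\hat\eta-\eta^*\|\le C\epsilon^{1-q}$;*

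*(ii) if $\rho\lambda\ge1$ and $L=\lfloor(1-q)\log(1/\epsilon)/\log\lambda\rfloor$, then $\|\hat\eta-\eta^*\|\le C\epsilon^{(1-q)\log(1/\bar\rho)/\log\lambda}$.*

In both cases $\log r=o(n)$ suffices for consistency, so $D$ may be far larger than $n$. In case (i), the estimator does not use $q$, $s$ or $\tau$.

**COROLLARY 1** (Selection). *Let $\mathbb J=\{l:\theta_l^*\ne0\}$ and $\hat{\mathbb J}=\{l:|\hat\theta_l|>\gamma\}$. If the bound in Theorem 2 is $o(\gamma)$ and $\min_{l\in\mathbb J}|\theta_l^*|\ge2\gamma$, then $\Pr(\hat{\mathbb J}=\mathbb J)\to1$.*

This follows directly from the maximum-norm bound. Refitting on $\hat{\mathbb J}$ therefore reproduces, with probability tending to one, the oracle estimator that knows $\mathbb J$.

### 2.4 Asymptotic normality and tests

**ASSUMPTION 5** (Known pattern). *There is a known family $\mathcal S$ with $\phi_S=0$ for $S\notin\mathcal S$. Each $j$ belongs to at most $s\tau^k$ members of size $k$, and $\rho\tau\Lambda<1$. The point $\eta^*$ is at distance at least $1/A$ from the boundary of $\mathcal H$.*

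**THEOREM 3** (Asymptotic normality). *Let Assumptions 1–3 and 5 hold. Use $\mathcal S$ in place of $\hat{\mathcal S}$ in (2.2), and take $L=\infty$. There is a centred $\mathbb R^p$-valued function $\varphi_n$, whose coordinates have uniformly bounded third absolute moments, such that with probability at least $1-1/n$,*
$$\Big\|\hat\theta-\theta^*-\frac1n\sum_{i=1}^n\varphi_n(X_i)\Big\|\le\frac{C\log(nr)}n.$$
*Suppose further that $\log r=o(\sqrt n)$, that $\sum_l|v_l|\le1$, and that $\sigma_n^2=\mathrm{var}(v^\top\varphi_n)$ is bounded away from zero. Then*
$$\sqrt n\,v^\top(\hat\theta-\theta^*)/\sigma_n\to N(0,1)\quad\text{in distribution}.$$

Tests need no variance estimate. Compute $v^\top\hat\theta$ on each of a fixed number $B\ge2$ of equal parts of the sample. The resulting one-sample $t$ statistic for $v^\top\theta^*$ has a $t_{B-1}$ limit, as in Ibragimov and Müller (2010).

If the model is correct and $\Sigma=\mathrm{var}\,g(X;\theta^*)$ is invertible, the proof gives $\sigma_n^2=v^\top(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}v+o(1)$, where $\Gamma=E\partial_\theta g(X;\theta^*)$. This is the usual variance of ET.

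### 2.5 Minimax properties

Define
$$\mathcal R_n=\sup_g\ \inf_{\tilde\theta}\ \sup_P\ E\|\tilde\theta-\theta^*\|.$$
Here $g$ ranges over models with $r$ moments, $\tilde\theta$ over all estimators, and $P$ over laws satisfying Assumptions 1–3. Let $\mathcal R_n(q,s,\tau)$ be the same risk with Assumption 4 added. We take $A$ sufficiently large in terms of $b,\Omega,\Omega'$, and then $s$ sufficiently large in terms of $A,q,\tau$. All lower bounds already hold for one mean with $r-1$ auxiliary moments.

**THEOREM 4** (Sparse interactions). *Let $r\ge n$ and $\log r=o(n)$.*

*(i) If $\rho\tau\Lambda^{1-q}<1$, then $\mathcal R_n(q,s,\tau)\asymp\{(\log r)/n\}^{(1-q)/2}$.*

*(ii) For $\tau\ge6$ and large $n$, $\mathcal R_n(0,s,\tau)\ge cn^{-C/\log\tau}$, where $C$ does not depend on $\tau$.*

Part (i) with $q=0$ shows that root-$n$ estimation is impossible when the pattern is unknown. Part (ii) shows that the deterioration of the exponent like $1/\log\tau$ in Theorem 2(ii) cannot be avoided.

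**THEOREM 5** (Arbitrary interactions). *$\mathcal R_n\to0$ if and only if $\log r=o(\log n)$. If this condition holds and $r/\log n\to\infty$, then*
$$\mathcal R_n=\exp\Big\{-(1+o(1))\,\log(1/\rho)\,\frac{\log n}{\log(r/\log n)}\Big\}.$$

The upper bound is attained by applying (2.3) to the ordinary ET score and taking medians over subsamples. Assumption 2 cannot simply be dropped. The remark after Lemma 3 exhibits two laws within total variation $e^{-cr}$ whose pseudo-true values differ by a constant. Over unrestricted laws, therefore, no estimator passes $r\asymp\log n$.

### 2.6 Implementation

Only sets of size $k\le3\log(1/\epsilon)/\log\Lambda$ contribute to (2.2), and each requires $2^k$ low-dimensional ET criteria. If $\mathcal S$ consists of the connected sets of a known graph of bounded degree, one evaluation of $\hat K$ or its gradient takes $rn^{O(1)}$ operations. With an unknown pattern, forming $\hat{\mathcal S}$ requires scanning $r^{O(\log n)}$ sets. We make no claim of computational efficiency in that case.

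## 3 Examples

Let $\mathcal G$ be a graph on $\{1,\ldots,r\}$ with degrees at most a fixed $d\ge1$.

**Example 1** (Local dependence). Suppose that groups of moment functions indexed by disjoint, nonadjacent sets are independent, and that $E\exp(V_j/C_0)\le2$ for a fixed $C_0$. Dependence between neighbours is unrestricted. This covers systems of equations with $m$-dependent data.

**Example 2** (Markov random fields). Suppose that $X=(X^1,\ldots,X^r)$ has density proportional to $\exp\{\sum_{jk\in\mathcal G}H_{jk}(x^j,x^k)\}$ with respect to a product law $\bigotimes_jP_j$, where $|H_{jk}|\le\beta$. The functions $H_{jk}$ and the laws $P_j$ are unknown. Let $g_j$ depend on the data through $X^j$ only, with $V_j\le C_0$. Let $b$ be arbitrary, and take $\Omega,\Omega'$ thin enough that $|\mathrm{Im}(\nu_jg_j)|\le1$ on $\mathcal U$.

**PROPOSITION 1.** *(i) In Example 1, the moment bound of Assumption 1 and Assumption 2 hold when $\Omega$ is a sufficiently small disc. Moreover $\phi_S=0$ unless $S$ is connected, so Assumption 4 holds with $q=0$, $s=1$ and $\tau=ed$.*

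*(ii) In Example 2, fix any $q\in(0,1)$ and $\tau>0$. The moment bound and Assumptions 2 and 4 hold for sufficiently small $\beta$, with $A$ independent of $q$ and $\tau$.*

Given identification, Theorem 2(i) thus covers arbitrary local dependence with small constant violations. It also covers weak coupling with violations of any bounded size.

Identification is easy to check for $g=X-\Gamma\theta$. The Jacobian of $F$ is then free of $\theta$, and on $\mathcal H$ it differs by $O(b)$ from its value $J_0$ at $\nu=0$. Suppose that $\|J_0^{-1}\|\le C$, that $b$ is small, and that $\|Eg(X;\theta_0)\|\le cb$ for some $\|\theta_0\|\le1/2$ and small $c$. Then $\eta\mapsto\eta-J_0^{-1}F(\eta)$ is $1/2$-Lipschitz on $\mathcal H$ and maps the ball of radius $b$ about $(0,\theta_0)$ into itself. Its fixed point is the saddle point of $K$, and Assumption 3 follows.

## 4 Discussion

When specification errors accumulate, the ET pseudo-true value can remain stable and estimable long after the ET weights have ceased to exist. The admissible number of moments is of order $\log n$ without structure, $n^{o(1)}$ without a phase transition, and $e^{o(n)}$ with sparse interactions. Taking $g=(Y-\theta,\xi^\top)^\top$, with covariates $\xi$ centred at target means, gives corresponding results for entropy balancing with vanishing overlap.

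The theory does not cover strong common factors, such as the equicorrelation in the simulations of Tang, Yan and Zhao (2016). It requires moments analytic in $\theta$, and the tuning uses $A$, $b$, $\Omega$ and $\Omega'$. The exponent in Theorem 2(ii) is not claimed to be exact. The constants are conservative, and finite-sample performance has not been studied.

## Appendix: Proofs of Theorems

Write $P_n$ for the empirical measure and $f_j=\nu_jg_j$. Call a holomorphic function on $\mathcal U$ an *$S$-term* if it depends only on the multipliers and parameters of the moments in $S$, and vanishes whenever $\nu_j=0$ for some $j\in S$. Both $\phi_S$ and $\hat\phi_S$ are $S$-terms.

**LEMMA 1.** *Let Assumptions 1 and 2 hold and fix $\bar\rho\in(\rho,1)$. For some $c>0$, the following hold on the set $\mathcal H^+$ of complex points within distance $c$ of $\mathcal H$.*

*(a) $\|F(\eta_\zeta)\|\le C$ for $|\zeta|\le\rho/\bar\rho$. Consequently $\|F\|\le C$ and $\|F-\mathcal T_LF\|\le C\bar\rho^L$.*

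*(b) If $G_S$ is an $S$-term and $\partial$ is a first partial derivative, then $|\mathcal T_L\partial G_S|\le C\bar\rho^{|S|}\|G_S\|_{\mathcal U}I(|S|\le L+1)$. Hence*
$$\Big\|\mathcal T_L\nabla\sum_SG_S\Big\|\le C\max_j\sum_{S\ni j,\ |S|\le L+1}\bar\rho^{|S|}\|G_S\|_{\mathcal U}.$$

**Proof.** Put $\zeta_1=\rho/\bar\rho\in(\rho,1)$. By convexity and symmetry, $\{t\chi^{-1}(\zeta):-1\le t\le1,\ |\zeta|\le\zeta_1\}$ is a compact subset of $\Omega$. For small $c$, the points $\eta_\zeta$ with $\eta\in\mathcal H^+$ and $|\zeta|\le\zeta_1$ therefore stay a fixed distance from the boundary of $\mathcal U$. Cauchy's estimate gives $|\partial G(\eta_\zeta)|\le C\|G\|_{\mathcal U}$ for every holomorphic $G$.

Subtracting from $K$ its value at $\nu_j=0$ leaves $\partial K/\partial\nu_j$ unchanged and yields a function bounded by $A$. Subtracting its value with the multipliers of all moments containing $\theta_l$ set to zero leaves $\partial K/\partial\theta_l$ unchanged and yields a function bounded by $AN_l$. Thus $\|F(\eta_\zeta)\|\le C$. The $k$th term of (2.3) for $F$ is then at most $C(\rho/\zeta_1)^k=C\bar\rho^k$, which proves (a).

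Every monomial in the expansion of $G_S$ at $\nu=0$ contains $\prod_{j\in S}\nu_j$. So $\partial G_S(\eta_\zeta)$ vanishes to order at least $|S|-1$ at $\zeta=0$, and summing the remaining terms of (2.3) proves the first claim of (b). A derivative in $\nu_j$ involves only sets containing $j$. A derivative in $\theta_l$ involves only sets containing one of $N_l$ indices, and is divided by $N_l$. This proves the second claim. ∎

We also use Cauchy's estimate along complex lines. It shows that a holomorphic map bounded in norm by $M$ on $\mathcal H^+$ has, on $\mathcal H$, a Jacobian that is bounded by $CM$ and is $CM$-Lipschitz.

**Proof of Theorem 1.** By Lemma 1, the symmetric matrix $\partial_\nu^2K$ has bounded row sums on $\mathcal H$, and hence bounded spectral norm. Fix $\theta$ and put $\mu=Eg(X;\theta)$, so that $\|\mu\|\le C$. For small $c_1$, the vector $\nu=-c_1\mu$ lies in $[-b,b]^r$, and Taylor's formula gives $K(\nu,\theta)\le-c_1\delta^2r/2$.

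Suppose that zero is in the convex hull at some $\theta'$ with $\|\theta'-\theta\|\le t\le1$. Then $\nu^\top g(X_i;\theta')\ge0$ for some $i$, and so
$$\nu^\top g(X_i;\theta)+tR\sum_jV_j(X_i)\ge0.$$
Apply Markov's inequality to the exponential of half this quantity, followed by the Cauchy–Schwarz and Jensen inequalities. The probability is at most $n\exp(-c_1\delta^2r/4+tAr/6)$. Choose $t$ to be a small constant and cover $\Theta$ by $(1+1/t)^p$ balls of radius $t$. The result follows when $p/r$ is small enough. ∎

**LEMMA 2.** *Let Assumptions 1 and 2 hold, and let $\Lambda$ be sufficiently large in terms of $A,\Omega,\Omega'$. There are $S$-terms $\iota_S(x;\cdot)$ with $E\|\iota_S(X;\cdot)\|_{\mathcal U}^3\le\Lambda^{3|S|}$ such that, with probability at least $1-1/n$, for all nonempty $S$,*
$$\|\hat\phi_S-\phi_S\|_{\mathcal U}\le\Lambda^{|S|}\epsilon,\qquad \|\hat\phi_S-\phi_S-(P_n-P)\iota_S\|_{\mathcal U}\le\Lambda^{|S|}\epsilon^2.$$

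**Proof.** Let $k=|S|$, $Z_S=Z(\nu_S,\theta)$ and $G_\eta=\exp(\sum_{j\in S}f_j)I(W_S\le1/\epsilon)$. On $\mathcal U$,
$$|G_\eta|\le1/\epsilon,\qquad E|G_\eta|^2\le e^{Ak},\qquad |EG_\eta-Z_S|\le\epsilon^2e^{Ak},\qquad |Z_S|\ge e^{-Ak}.$$
The function $G_\eta$ depends on at most $(A+1)k$ complex coordinates and is $C\epsilon^{-2}$-Lipschitz in them. An $\epsilon^3$-net in these coordinates has at most $(Cn^3)^{(A+1)k}$ points. At each point, Bernstein's inequality gives
$$|(P_n-P)G_\eta|\le C\{(e^{Ak}x/n)^{1/2}+x/(n\epsilon)\}$$
outside an event of probability $4e^{-x}$. Take $x=C_1k\log(nr)$ with $C_1$ large, and sum over the net, the at most $r^k$ sets, and $k\ge1$. With probability at least $1-1/n$, the function $e_S=\hat Z_S/Z_S-1$ then satisfies $\|e_S\|_{\mathcal U}\le\Lambda_0^k\epsilon$ for all $S$, where $\Lambda_0$ depends only on $A,\Omega,\Omega'$.

Suppose that $\Lambda^k\epsilon^3\le1$. For $\Lambda\ge(2\Lambda_0)^3$ we have $\|e_S\|_{\mathcal U}\le1/2$, so $\hat Z_S$ has no zero and $\hat\phi_S-\phi_S=\Delta_S\log(1+e_S)$. Put $\iota_S=\Delta_S(G_\eta/Z_S)$, which is bounded by $2^ke^{Ak}W_S$. The two errors are at most $2^{k+1}\Lambda_0^k\epsilon$ and $2^k(\Lambda_0^{2k}+e^{2Ak})\epsilon^2$, as required for large $\Lambda$.

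If $\Lambda^k\epsilon^3>1$, put $\iota_S=0$. Both errors equal $a_S$, and $a_S\le2^kA\le\Lambda^{k/3}\le\Lambda^k\epsilon^2\le\Lambda^k\epsilon$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 2. If $S\in\hat{\mathcal S}$, then $a_S>\Lambda^{|S|}\epsilon$ and the error in this term is at most $\Lambda^{|S|}\epsilon$. Otherwise the error is $a_S\le3\Lambda^{|S|}\epsilon$. Hence $\hat K-K$ is a sum of $S$-terms with norms at most $3\min(a_S,\Lambda^{|S|}\epsilon)$.

By Lemma 1, $\omega=\sup_{\mathcal H}\|\mathcal T_L\nabla\hat K-F\|$ is bounded by the right side of (2.5). Comparing $\hat\eta$ with $\eta^*$ in (2.4) gives $\|F(\hat\eta)\|\le2\omega$, and Assumption 3 proves (2.5).

Since $\min(a,t)\le a^qt^{1-q}$, Assumption 4 bounds the sum in (2.5) by
$$s\epsilon^{1-q}\sum_{k\le L+1}(\bar\rho\lambda)^k.$$
In case (i), choose $\bar\rho<1/\lambda$. In case (ii), $\bar\rho\lambda>1$ and $\lambda^L\epsilon^{1-q}\le1$, so this expression is at most $C\bar\rho^L$. ∎

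**Proof of Theorem 3.** Choose $\bar\rho$ with $\bar\rho\tau\Lambda<1$. Put $\hat F=\nabla\hat K$ and $\Psi(x)=\nabla\sum_{S\in\mathcal S}\iota_S(x;\eta^*)$. On the event of Lemma 2, Lemma 1(b) gives
$$\sup_{\mathcal H^+}\|\hat F-F\|\le C\epsilon,\qquad \|\hat F(\eta^*)-(P_n-P)\Psi\|\le C\epsilon^2.$$
As before, $\|\hat\eta-\eta^*\|\le C\epsilon$. The termwise bound in Lemma 1(b) and Minkowski's inequality bound every coordinate of $\Psi$ in $L^3$.

Let $J$ be the Jacobian of $F$ at $\eta^*$. Letting $\eta\to\eta^*$ in Assumption 3 gives $\|J^{-1}\|\le A$. Within distance $O(\epsilon)$ of $\eta^*$, the Jacobian of $\hat F$ is $J+O(\epsilon)$. Thus $\eta\mapsto\eta-J^{-1}\hat F(\eta)$ is a contraction of a real ball of radius $C'\epsilon$ about $\eta^*$. So $\hat F$ has a zero in $\mathcal H$, which forces $\hat F(\hat\eta)=0$. Expanding this equation gives
$$\hat\eta-\eta^*=-J^{-1}(P_n-P)\Psi+O(\epsilon^2).$$
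Let $\varphi_n$ be the $\theta$-block of $-J^{-1}(\Psi-E\Psi)$. Lyapunov's theorem gives the normal limit.

If the model is correct, then $\nu^*=0$ and only singletons contribute to $\Psi$. Each coordinate of $\Psi$ differs from that of $(g^\top,0)^\top$ by $o(1)$ in $L^2$, uniformly. Inverting $J$ gives the variance stated after the theorem. ∎

**A family of test laws.** For the lower bounds, rescale the moments so that $R=1$. Take $p=1$, $g_1=Y-\theta$, and $g_j=\xi_j$ for $j\ge2$. The $\xi_j$ are independent, with density proportional to $e^{-bx}$ on $[-1,1]$. Since $\mathrm{Re}\,e^{z\xi_j}\ge e^{-1}\cos1$ for $|z|\le1$, the function $\kappa(z)=\log Ee^{z\xi_j}$ is holomorphic near the closed unit disc. Also $\kappa'(b)=0$.

Write $E_\nu h=E(he^{\nu^\top\xi})/Ee^{\nu^\top\xi}$. This is integration against a product of complex measures, each of mass one and bounded total variation. Write $E_b$ when all coordinates of $\nu$ equal $b$. For real $h$ with $|h|\le1$, let $P_h$ be the law under which $Y=\pm1$ and $E(Y\mid\xi)=h(\xi)/4$. Then $dP_h/dP_0=1+Yh/4$.

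**LEMMA 3.** *Under $P_h$, $\theta^*=E_bh/4$. If $|E_\nu h|\le1$ on $\Omega^{r-1}$, then Assumptions 1–3 hold with $A$ depending only on $b,\Omega,\Omega'$.*

**Proof.** For every $\theta$, we have $\inf_\nu K\le(r-1)\kappa(b)$, by taking $\nu=(0,b,\ldots,b)$. By convexity, equality holds exactly when the gradient in $\nu$ vanishes there, that is, when $\theta=E_bh/4$.

With $M=E_{(\nu_2,\ldots,\nu_r)}h$,
$$K=\sum_{j\ge2}\kappa(\nu_j)+\log\cosh\nu_1-\nu_1\theta+\log\big(1+\tfrac14M\tanh\nu_1\big).\tag{A.1}$$
Assumption 1 holds by boundedness. Assumption 2 holds because $|\tanh z|<2$ on the unit disc. By Cauchy's estimate, $M$ is $C$-Lipschitz in the maximum norm on $[-b,b]^{r-1}$. The coordinates of $F$ on $\mathcal H$ are
$$-\nu_1,\qquad \kappa'(\nu_j)+O(|\nu_1|),\qquad M/4-\theta+O(|\nu_1|).$$
Since $\kappa''\ge c$ on $[-b,b]$, these bound in turn $|\nu_1|$, $|\nu_j-b|$ and $|\theta-\theta^*|$ by $C\|F\|$. ∎

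*Remark.* Let $h$ be the indicator that the average of the $\xi_j$ exceeds $E\xi_2/2$. Since $E\xi_2<0=E_b\xi_2$, Hoeffding's inequality shows that $P_h$ is within total variation $e^{-cr}$ of $P_0$, while its pseudo-true value tends to $1/4$.

We use Le Cam's bound in the following form. Suppose that a mixture of laws $P_h^n$, all with $\theta^*\ge t$, has chi-squared divergence $o(1)$ from $P_0^n$. Then the minimax risk is at least $\{1/2-o(1)\}t$.

We also need one construction. Let $u_1,\ldots,u_N$ be copies of a real function $u$, evaluated on disjoint blocks of the $\xi_j$, where
$$|u|\le1,\qquad Eu=0,\qquad |E_\nu u|\le1\ \text{ whenever all }\nu_j\in\Omega.\tag{A.2}$$
Put $h_{N,k}=\binom Nk^{-1}\sum_{|I|=k}\prod_{i\in I}u_i$. Lemma 3 applies to $h_{N,k}$, and the products are orthogonal. Therefore
$$\theta^*=(E_bu)^k/4,\qquad Eh_{N,k}^2\le\binom Nk^{-1}\le(k/N)^k.\tag{A.3}$$
The divergence of $P_h^n$ from $P_0^n$ is $(1+Eh^2/16)^n-1$. For $h=h_{N,k}$, it tends to zero if $(N/k)^k/n\to\infty$.

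**Proof of Theorem 4.** The upper bound in (i) follows from Theorem 2(i), because $\Theta$ is bounded. For the lower bounds take $u(x)=c_0(x-E\xi_2)$, with $c_0>0$ small enough for (A.2). Then $E_bu>0$.

(i) Let $t^2=(1-q)(\log r)/(2n)$ and $N=\lfloor t^{-q}\rfloor$. Form $N$ disjoint groups of $\lfloor(r-1)/N\rfloor$ auxiliary moments. Choose one index uniformly from each group to obtain a set $I$, and put $h_I=t\sum_{j\in I}u(\xi_j)$. Since $Nt\le1$, Lemma 3 applies, and $\theta^*\ge ct^{1-q}$.

By (A.1), the only interactions other than singletons have $S=\{1\}\cup T$ with $T\subset I$. Let $k=|T|\ge1$ and $x_j=(t/4)\tanh(\nu_1)E_{\nu_j}u$. Then
$$\phi_S=(-1)^{k-1}(k-1)!\prod_{j\in T}x_j\int_{[0,1]^T}\Big(1+\sum_{j\in T}y_jx_j\Big)^{-k}dy.$$
Here $|x_j|\le t/2$ and $\sum_j|x_j|\le1/2$, so $a_S\le k!\,t^k$. It follows that
$$\sum_{|T|=k}a_S^q\le\binom Nk(k!\,t^k)^q\le(k!)^{q-1}.$$
Thus Assumption 4 holds for large $s$.

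Let $I'$ be an independent copy of $I$. One plus the divergence of the mixture is at most
$$E\exp(nt^2|I\cap I'|)\le(1+CNe^{nt^2}/r)^N\le\exp\{Cr^{-(1-q)/2}\},$$
because $N^2\le n^q\le r^q$ for large $n$. This tends to one, which proves (i).

(ii) Let $m=\lfloor\tau/3\rfloor$, $k=\lceil2\log n/\log m\rceil$ and $N=mk$, and use $h_{N,k}$. The function $M$ vanishes when fewer than $k$ of its $N$ arguments are nonzero. Apart from singletons, nonzero interactions therefore have the form $\{1\}\cup T$ with $|T|=l\ge k$. There are at most $\binom Nl\le(em)^l\le\tau^l$ such sets, so Assumption 4 holds with $q=0$. Since $(N/k)^k\ge n^2$, (A.3) gives a risk of at least $c(E_bu)^k\ge c'n^{-C/\log\tau}$. ∎

The exact constant in Theorem 5 requires a nearly extremal $u$.

**LEMMA 4.** *For every $\rho'<\rho$, there is a function $u$ of a fixed number of the $\xi_j$ that satisfies (A.2) and $E_bu\ge\rho'$.*

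**Proof.** We use Mergelyan's theorem: on a compact set with connected complement, a continuous function that is holomorphic in the interior is a uniform limit of polynomials. Our sets and functions are symmetric under conjugation, so the coefficients can be taken real.

Fix a small $\alpha>0$. The map $\chi$ extends continuously to $\overline\Omega$, since $\Omega$ is a Jordan domain. Hence $\chi e^\kappa$ is a uniform limit of real polynomials there. If $\psi$ is a smooth probability density concentrated near zero, then
$$\int(-1)^l\psi^{(l)}(x)e^{zx}dx=z^l\int\psi(x)e^{zx}dx$$
approximates $z^l$ uniformly on $\Omega$. Take a linear combination of these derivatives and divide by the density of $\xi_j$. This gives a bounded real $u_0$ with $|E_zu_0-\chi(z)|\le\alpha$ on $\Omega$.

Next take the union of the disc $|z|\le1+\alpha$ and a symmetric real segment containing the range of $u_0$. Apply Mergelyan's theorem to the function equal to $z$ on the disc and to $\pm(1+\alpha)$ on the protruding parts of the segment. We obtain a real polynomial $\pi$ with $|\pi(z)-z|\le\alpha$ on the disc and $|\pi|\le1+2\alpha$ on the segment.

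On a block of $m$ variables, put $v=\pi\{m^{-1}\sum_ju_0(\xi_j)\}$. When a fixed power of the average is expanded, terms with repeated indices form a fraction $O(1/m)$ of the total. Consequently
$$E_\nu v=\pi\Big(m^{-1}\sum_jE_{\nu_j}u_0\Big)+O(1/m)$$
uniformly on $\Omega^m$. For large $m$, this gives $|E_\nu v-m^{-1}\sum_j\chi(\nu_j)|\le3\alpha$, and in particular $|Ev|\le3\alpha$. The function $u=(v-Ev)/(1+6\alpha)$ satisfies (A.2), and $E_bu\ge(\rho-6\alpha)/(1+6\alpha)$. ∎

**Proof of Theorem 5.** First suppose that $\log r=o(\log n)$ and $r/\log n\to\infty$. Put $k_n=\log n/\log(r/\log n)$. Then $k_n\to\infty$, $k_n=o(\log n)$, and
$$(cr/k_n)^{k_n}=n^{1+o(1)}\quad\text{for every fixed }c>0.\tag{A.4}$$
Fix $\alpha\in(0,1)$.

*Lower bound.* Take $u$ from Lemma 4, with block size $m$. Put $N=\lfloor(r-1)/m\rfloor$ and $k=\lceil(1+\alpha)k_n\rceil$. By (A.4), $(N/k)^k/n\to\infty$. Hence (A.3) gives $\mathcal R_n\ge c(\rho')^k$. Let $\alpha\downarrow0$ and $\rho'\uparrow\rho$.

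*Upper bound.* Let $L=\lfloor(1-\alpha)k_n\rfloor$. Split the sample into $B=\lceil r\log^2n\rceil$ groups of size $m=\lfloor n/B\rfloor=n^{1-o(1)}$. For a group with empirical measure $P_m$, let
$$F^\circ=\nabla\log P_m\exp(\nu^\top g)$$
be the ordinary ET score. It is holomorphic near $\nu=0$, so $\mathcal T_LF^\circ$ is well defined and is real on $\mathcal H$. Let $\tilde F$ be its coordinatewise median over the groups. Define $\tilde\eta$ to minimize $\|\tilde F\|$ over a grid of mesh $1/n$ in $\mathcal H$.

Fix $\eta\in\mathcal H$ and a coordinate $j$ of the score. Put $\zeta_0=(k_n/r)^{1/2}\to0$. Let $w_\zeta$ be the function $\exp(\nu^\top g-K)$ evaluated at $\eta_\zeta$, and let $\psi_\zeta$ be the $j$th coordinate of $\nabla(\nu^\top g)$ there. Then
$$Pw_\zeta=1,\qquad F_j(\eta_\zeta)=P(\psi_\zeta w_\zeta),\qquad F_j^\circ(\eta_\zeta)=\frac{P_m(\psi_\zeta w_\zeta)}{P_mw_\zeta}.$$
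The function $t\mapsto K(t\nu,\theta)$ is holomorphic and bounded by $Ar$ on a fixed disc. Near zero it therefore equals $t\nu^\top Eg+O(r|t|^2)$. For $|\zeta|\le2\zeta_0$ and $t=\chi^{-1}(\zeta)/b$, the linear terms cancel in
$$E|w_\zeta|^4=\exp\{K(4\,\mathrm{Re}(t)\nu,\theta)-4\,\mathrm{Re}\,K(t\nu,\theta)\}\le e^{Ck_n}=n^{o(1)}.$$
Assumption 1 gives $E|\psi_\zeta|^4\le C$. Thus $(P_m-P)w_\zeta$ and $(P_m-P)(\psi_\zeta w_\zeta)$ have second moments at most $n^{-1+o(1)}$. Cauchy's formula on $|\zeta|=2\zeta_0$ gives the same bound for their suprema over $|\zeta|\le\zeta_0$.

By Markov's inequality and Lemma 1(a), with probability at least $0.9$,
$$\sup_{|\zeta|\le\zeta_0}|F_j^\circ(\eta_\zeta)-F_j(\eta_\zeta)|\le n^{-1/2+o(1)}.$$
On this event, Cauchy's coefficient bound and (A.4) yield
$$|\mathcal T_L(F_j^\circ-F_j)(\eta)|\le(L+1)\zeta_0^{-L}n^{-1/2+o(1)}\le n^{-\alpha/2+o(1)}.$$
These bounds are uniform in $P$, $\eta$ and $j$. The median violates the last one with probability at most $e^{-cB}$. Since $p\le Ar$, the grid has at most $(Cn)^{(A+1)r}$ points. The bound therefore holds for all grid points and coordinates with probability at least $1-1/n$.

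Lemma 1(a), the Lipschitz continuity of $F$ and Assumption 3 now give
$$E\|\tilde\eta-\eta^*\|\le C\bar\rho^L+n^{-\alpha/2+o(1)}.$$
The first term dominates because $L=o(\log n)$. Letting $\alpha\downarrow0$ and $\bar\rho\downarrow\rho$ proves the formula.

*Consistency.* The upper bound uses $r$ only as an upper bound on the number of moments. Replacing it by $\max(r,\log^2n)$ proves consistency whenever $\log r=o(\log n)$. Otherwise $r\ge n^c$ along a subsequence. Then (A.3), with a fixed $k>1/c$ and $N\asymp r$, bounds the risk away from zero. ∎

**Proof of Proposition 1.** Each vertex lies in at most $(ed)^k$ connected sets of size $k$ (Borgs et al., 2013). Give each connected set $T$ a complex weight $w(T)$. Let $\Xi$ be the sum of $\prod_Tw(T)$ over families of pairwise compatible sets. Compatible means disjoint and nonadjacent in (i), and disjoint in (ii).

We use the following case of the theorem of Kotecký and Preiss (1986). Let $t\ge0$, and suppose that $|w(T)|\le\omega^{|T|}$, where
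$$(d+1)\sum_{k\ge1}(de^{2+t}\omega)^k\le1.$$
Then $\Xi\ne0$ and $\log\Xi=\sum_{T\text{ connected}}\Phi_T$. Here $\Phi_T$ depends holomorphically on the weights of subsets of $T$ only, and $\sum_{T\ni j}e^{t|T|}|\Phi_T|\le1$ for every $j$. In particular, changing the weights of sets containing $j$, within the same bound, changes $\log\Xi$ by at most 2.

(i) Expanding $\prod_j\{1+(e^{f_j}-1)\}$ gives $Z=\Xi$ with $w(T)=E\prod_{j\in T}(e^{f_j}-1)$. Colour $\mathcal G$ with $d+1$ colours. Hölder's inequality and independence within each colour give
$$|w(T)|\le\prod_{j\in T}\|e^{RV_j}-1\|_{L^{d+1}}.$$
Each factor tends to zero with $R$, uniformly in $j$, so Assumption 2 holds for small $R$. The same colouring bounds $EW_S^3$. If $S$ is disconnected, $K(\nu_S,\theta)$ is a sum over its components, and hence $\phi_S=0$.

(ii) The moment bound holds because the $V_j$ are bounded. Since $\mathrm{Re}\,e^{f_j}\ge c$, the logarithms $\log P_je^{f_j}$ are bounded, and so are the total variations of the measures $\mu_j=e^{f_j}P_j/P_je^{f_j}$. Expanding $\prod_{jk}\{1+(e^{H_{jk}}-1)\}$ under $\bigotimes_j\mu_j$ gives
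$$K(\eta)=\sum_j\log P_je^{f_j}+\log\Xi(\eta)-\log\Xi(0,\theta).$$
Singletons have weight zero. For $|T|\ge2$, the weight is a sum over connected spanning edge sets of $T$, and
$$|w(T)|\le C^{|T|}\beta^{|T|-1}\le(C\sqrt\beta)^{|T|}.$$
Assumption 2 follows, and $t$ can be made arbitrarily large by decreasing $\beta$. For $|S|\ge2$, we have $\phi_S=\sum_{T\supset S}\Delta_S\Phi_T$. Consequently, for $k\ge2$ and large $t$,
$$\sum_{S\ni j,\ |S|=k}a_S^q\le\sum_{m\ge k}(ed)^m2^m(2e^{-t})^{qm}\le2\tau^k.$$
Singletons satisfy $a_S\le A$, which completes the proof. ∎

## References

Allton, C. R., et al. (2002). QCD thermal phase transition in the presence of a small chemical potential. *Physical Review D* **66** 074507.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer, Cham.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* **36** 2577–2604.

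Borgs, C., Chayes, J., Kahn, J. and Lovász, L. (2013). Left and right convergence of graphs with bounded degree. *Random Structures and Algorithms* **42** 1–28.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* **40** 2389–2420.

Caner, M., Han, X. and Lee, Y. (2018). Adaptive elastic net GMM estimation with many invalid moment conditions: simultaneous model and moment selection. *Journal of Business and Economic Statistics* **36** 24–46.

Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *Journal of Econometrics* **185** 283–304.

Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Annals of Statistics* **46** 3185–3216.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* **28** 1099–1135.

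Cocco, S. and Monasson, R. (2011). Adaptive cluster expansion for inferring Boltzmann machines with noisy data. *Physical Review Letters* **106** 090601.

Costin, O. and Dunne, G. V. (2022). Uniformization and constructive analytic continuation of Taylor series. *Communications in Mathematical Physics* **392** 863–906.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* **221** 644–654.

Dobrushin, R. L. and Shlosman, S. B. (1987). Completely analytical interactions: constructive description. *Journal of Statistical Physics* **46** 983–1014.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* **20** 25–46.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics* **28** 453–468.

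Imbens, G. W., Spady, R. H. and Johnson, P. (1998). Information theoretic approaches to inference in moment condition models. *Econometrica* **66** 333–357.

Kitamura, Y. and Stutzer, M. (1997). An information-theoretic alternative to generalized method of moments estimation. *Econometrica* **65** 861–874.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics* **103** 491–498.

Lee, S. (2016). Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. *Journal of Econometrics* **192** 86–104.

Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* **99** 703–716.

Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing* **46** 1893–1919.

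Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Rigol, M., Bryant, T. and Singh, R. R. P. (2006). Numerical linked-cluster approach to quantum lattice models. *Physical Review Letters* **97** 187202.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics* **35** 634–672.

Shi, Z. (2016). Econometric estimation with high-dimensional moment equalities. *Journal of Econometrics* **195** 104–119.

Tang, N.-S., Yan, X.-D. and Zhao, P.-Y. (2016). Exponentially tilted likelihood inference on growing dimensional unconditional moment models. arXiv:1612.08246.
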